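# Lost In (Gaussian) Quantization: An Unbounded Gap Between Maximum Likelihood Estimation and All Control Variates For Sketching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang et al. (2026) showed that the optimal control variate estimator (CVE) matches the asymptotic variance of the maximum likelihood estimator (MLE) when the known parameters of an exponential family are linear in its mean, and suggested that linearity may be unnecessary. We show that without it the equivalence fails by an unbounded factor for quantized Gaussian random projections, even when arbitrary nonlinear control variates are allowed. We find the best possible CVE at every sketch size by proving that Gaussian rectangle probabilities satisfy no polynomial identities beyond the evident linear ones. It follows that no finite precision permits an unbiased estimate of an inner product, and that no unbiased angle estimate improves on one-bit SimHash by more than a factor of $1+\sqrt2$. For two vectors and symmetric $b$-bit quantizers, the worst variance ratio between the CVE and the MLE is $\Theta(2^b)$.

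## 1 INTRODUCTION

Sketching algorithms often have side information, such as the norms of the data vectors (Li et al., 2006) or their angles to a reference vector (Kang and Wong, 2018). It can be used through a likelihood or through control variates. Kang et al. (2026) proved that both routes give the same asymptotic variance in an exponential family, provided the parameters are linear in the mean vector. They left the nonlinear case open, and gave a trace estimation example as evidence that the variances still agree.

The nonlinear case arises as soon as a random projection is stored with finitely many bits. The stored codes are multinomial, and the known norms restrict the cell probabilities to a curved set. The MLE for this model is well studied and gains substantially from extra bits (Li et al., 2016). *Two problems must be solved before it can be compared with control variates.*

**Problem One:** In a curved model, linear control variates need not be the best ones. Every polynomial identity among the cell probabilities gives a statistic with mean zero once the sketch is large enough. A lower bound must therefore account for identities of every degree.

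**Problem Two:** Even if the two variances differ, the difference might be small, or might vanish as the precision grows.

**We solve the first problem by determining all the identities, and then show that the gap is unbounded and persists at every precision.**

### 1.1 REVIEW OF QUANTIZED RANDOM PROJECTIONS

Take $D$ linearly independent unit vectors with Gram matrix $\Sigma$. Projecting them onto one standard Gaussian vector gives $X\sim\mathcal N(0,\Sigma)$. A quantizer is a finite nonempty set $\mathcal A\subset\mathbb R$ of $L$ thresholds. It records which of the $L+1$ intervals contains each $X_i$, so $b$ bits allow $L=2^b-1$. The case $\mathcal A=\{0\}$ is SimHash (Charikar, 2002). A sketch of size $k$ consists of the codes from $k$ independent projections.

An *index* is a pair $u=(U,a)$ with $U\subseteq\{1,\dots,D\}$ and $a\in\mathcal A^U$. Define
$$
s_u(X)=\prod_{i\in U}\operatorname{sgn}(X_i-a_i),\qquad \mu_u=\mathbb E\,s_u(X).
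$$
These $(L+1)^D$ functions are a basis for the functions of the observed cell. Those with $U\neq\emptyset$ form a sufficient statistic $\vec s$ for the multinomial family, with mean parameter $\vec\mu$. We write $\vec y$ for the average of $\vec s$ over the sketch.

### 1.2 OUR CONTRIBUTIONS AND PAPER ORGANIZATION

**Contribution One:** We find the exact variance of the best CVE.

**Theorem 1** (Informal Theorems 2 and 3). *Suppose the norms are known, possibly together with some generic inner products. For any number of vectors and any quantizer, all polynomial identities among the cell probabilities follow from known marginals and symmetries. At every sketch size, no unbiased estimator beats the linear CVE built from them.*

It is known that unbiased estimators can be inefficient in curved families. Pfanzagl (1993) constructed an example, and Mattner (1996) showed that such behavior is generic among smooth models. The link between unbiased estimation and polynomial identities goes back at least to Kagan and Palamodov (1967), and Messig and Strawderman (1993) studied completeness in quantal response models such as the univariate probit. These results do not determine the control variates of a Gaussian sketch. For quantized projections, Li et al. (2014, 2016) analyze particular estimators and the Fisher information. To our knowledge, Cramér–Rao was the only available lower bound on the variance of an arbitrary unbiased estimator.

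Our proof uses the derivative formula of Plackett (1954) and iterated integrals, which Aomoto (1977) applied to zero thresholds. Koyama and Takemura (2012) give a related differential system and a *linear* independence result for orthant integrals. We need *algebraic* independence with the thresholds held fixed.

**Contribution Two:** For two vectors at angle $\theta$, every unbiased estimator of $\theta$ has variance at least $(\sqrt2-1)\theta(\pi-\theta)/k$, whatever the precision. For small $\theta$ this is of order $\theta/k$, while the MLE with a fine quantizer achieves about $\theta^2/(2k)$. We also find the order of the worst gap with $b$ bits.

**Contribution Three:** For SimHash with known angles to reference vectors, the equivalence holds with one reference vector and fails by an unbounded factor with two.

Section 2 defines the variances being compared. Section 3 states the main theorems and Section 4 discusses them. Sections 5 and 6 give the two applications, and Section 7 concludes. Appendix A works through a small example, and Appendix B contains the proofs.

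## 2 BACKGROUND AND SETTING UP THE PROBLEM

Split the off-diagonal entries of $\Sigma$ into known entries $\nu_{\mathrm K}$, of which there may be none, and unknown entries $\nu_{\mathrm E}$. Let $\mathcal M$ be the convex open set of $\nu_{\mathrm E}$ for which $\Sigma\succ0$, assumed nonempty. On $\mathcal M$, every cell probability is positive and real analytic. Our target is $\tau=\alpha_0+\vec\alpha^T\vec\mu$ for fixed $\alpha_0$ and $\vec\alpha$.

This is the setting of Kang et al. (2026) with linearity removed. For an unknown pair $\{i,j\}$ and any $t\in\mathcal A$, the mean $\mu_{(\{i,j\},(t,t))}$ has positive derivative in $\Sigma_{ij}$. These means therefore determine $\nu_{\mathrm E}$. The remaining coordinates of the multinomial family can be taken to be the differences $\mu_u-\mu_u(\nu_{\mathrm E})$, which are known to be zero.

### 2.1 REVIEW OF MAXIMUM LIKELIHOOD ESTIMATION

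Let $\mathcal I$ be the Fisher information about $\nu_{\mathrm E}$ in one quantized projection. The MLE of $\tau$ has asymptotic variance $V^{\mathrm{MLE}}/k$, where
$$
V^{\mathrm{MLE}}=\nabla\tau^T\,\mathcal I^{-1}\,\nabla\tau .
$$

### 2.2 REVIEW OF CONTROL VARIATES

Three kinds of statistics have mean zero throughout $\mathcal M$.

- **(C1) Known marginals:** $s_u-\mu_u$, when $U$ contains no pair with an unknown inner product.
- **(C2) Sign symmetry:** $s_{(U,a)}-(-1)^{|U|}s_{(U,-a)}$, when both are indices.
- **(C3) Pair symmetry:** $s_{(U,(a_1,a_2))}-s_{(U,(a_2,a_1))}$, when $|U|=2$.

Let $\mathcal C$ be their linear span. The linear CVE with optimal weights has variance $V^{\mathrm{CVE}}/k$, where
$$
V^{\mathrm{CVE}}=\min_{Z\in\mathcal C}\operatorname{Var}(\vec\alpha^T\vec s+Z).
$$

A general CVE adds to $\alpha_0+\vec\alpha^T\vec y$ any function of the whole sketch that has mean zero throughout $\mathcal M$. Every unbiased estimator has this form. At a given $\Sigma$, define
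$$
V_k=\inf\{k\operatorname{Var}_\Sigma(T): T\text{ is unbiased for }\tau\text{ on }\mathcal M\}.
$$
The estimator may be tuned to the true $\Sigma$, as the optimal weights are. The Cramér–Rao inequality gives $V^{\mathrm{MLE}}\le V_k\le V^{\mathrm{CVE}}$.

Call two indices *equivalent* if they are linked by the sign changes in (C2) and the swaps in (C3). Discard the indices covered by (C1), and those with $a=0$ and $|U|$ odd. Choose one index from each remaining class and call it *free*. By (C1)–(C3), every $\mu_u$ is either constant or equal, up to sign, to the mean of a free index.

## 3 THE BEST POSSIBLE CVE

Below, "generic" means outside a set of Lebesgue measure zero. When only the norms are known, nothing is excluded.

**Theorem 2.** *For every $D\ge2$, every quantizer and generic $\nu_{\mathrm K}$, the functions $\mu_u$ with $u$ free are algebraically independent over the field $\mathbb C(\nu_{\mathrm E})$ of rational functions.*

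The proof varies one inner product $\rho$ at a time. Differentiating $\mu_u$ conditions some coordinates of $X$ to equal their thresholds, and repeating this writes $\mu_u$ as a sum of iterated integrals. The branch points of each integrand reveal which coordinates were conditioned on, and its essential singularities reveal the thresholds. Each free index thus has an iterated integral of its own, and we show that these integrals are algebraically independent. The details are in Appendices B.1–B.3.

**Theorem 3.** *Under the conditions of Theorem 2, $V_k=V^{\mathrm{CVE}}$ for every sketch size $k$, every target $\tau$ and every point of $\mathcal M$.*

**Corollary 1.** *Under the same conditions, no nonconstant algebraic function of $\nu_{\mathrm E}$ has an unbiased estimator, for any $k$. This includes every unknown inner product and Euclidean distance.*

*Proof.* The expectation of any estimator is a polynomial in the cell probabilities, and hence in the free $\mu_u$. By Theorem 2, a nonconstant polynomial in the free $\mu_u$ is transcendental over $\mathbb C(\nu_{\mathrm E})$. ∎

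By analyticity, these conclusions also apply to estimators that are unbiased only on a nonempty open subset of $\mathcal M$. With one unknown, a finite set is enough.

**Corollary 2.** *Suppose a single inner product $\rho$ is unknown. There is a constant $C=C(D,L)$ such that an estimator of $\tau$ or $\rho$ that is unbiased at more than $Ck^C$ values of $\rho$ is unbiased on all of $\mathcal M$.*

Theorem 3 and Corollary 2 are proved in Appendix B.4.

## 4 DISCUSSION

**Observation 1:** Kang et al. (2026) restrict attention to control variates that are linear in the sufficient statistics (their Assumption One). Theorem 3 shows that this restriction loses nothing for quantized projections, although the model is curved. The gaps below therefore cannot be closed by better control variates.

**Observation 2:** The lower bounds extend to different quantizers for different vectors or projections, by taking the union of all thresholds. They also cover any further compression of the codes, including randomized compression, since averaging over the extra randomness preserves the mean and cannot increase the variance.

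**Observation 3:** Theorem 2 has a geometric meaning. Take $\mathcal A=\{0\}$ with all correlations unknown. The orthant probabilities $\mathbb P(X_i>0\text{ for all }i\in U)$, for nonempty $U$ of even size, are an invertible affine transformation of the free $\mu_u$. These spherical simplex volumes are therefore algebraically independent functions of $\Sigma$.

## 5 ANGLE ESTIMATION WITH KNOWN NORMS

Let $D=2$ and $0\in\mathcal A$. The target is the angle $\theta=\arccos\rho$, which equals $\frac\pi2\left(1-\mathbb E[\operatorname{sgn}X_1\operatorname{sgn}X_2]\right)$. The SimHash estimate uses only the signs and has variance $\theta(\pi-\theta)/k$.

**Theorem 4.** *The following hold for every $k$.*

*(a) For every such quantizer and every $\theta\in(0,\pi)$,*
$$
(\sqrt2-1)\,\theta(\pi-\theta)\le V_k\le\theta(\pi-\theta),
$$
*with equality on the right at $\theta=\pi/2$.*

*(b) Along any increasing sequence of quantizers with dense union,*
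$$
V^{\mathrm{MLE}}\to\frac{\sin^2\theta}{1+\cos^2\theta}.
$$

*(c) If $\mathcal A=-\mathcal A$, then*
$$
\sum_{t\in\mathcal A}e^{-t^2/2}\le\liminf_{\theta\to0}\frac{V_k}{V^{\mathrm{MLE}}}\le\sup_\theta\frac{V_k}{V^{\mathrm{MLE}}}\le16L+3 .
$$

The proof is in Appendix B.5. The limit in (b) is the unquantized variance of Li et al. (2006), written for the angle.

Placing the thresholds close to zero in (c) shows that the worst ratio over symmetric $b$-bit quantizers lies between $2^b-1$ and $16\cdot2^b$. Ordinary quantizers also have large gaps. For the uniform 8-bit quantizer $\{j/32:|j|\le127\}$, the sum in (c) exceeds $80$. *For near-duplicate vectors, every unbiased estimator then has more than 80 times the asymptotic variance of the MLE.*

Part (a) is false without quantization. Let $\hat\theta$ be the angle between the two unquantized sketches in $\mathbb R^k$. By rotation invariance, given their Gram matrix, their first coordinates differ in sign with probability $\hat\theta/\pi$. Hence $\mathbb E\hat\theta=\theta$, and the delta method gives asymptotic variance $\sin^2\theta/k$. As the precision grows, the MLE recovers its unquantized performance, but unbiased estimators do not.

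## 6 SIMHASH WITH KNOWN REFERENCE ANGLES

In the manner of Kang and Wong (2018), we now sketch $m$ reference vectors alongside the two data vectors. Thus $\mathcal A=\{0\}$ and $D=m+2$, and every angle is known except the target $\theta$ between the first two vectors.

**Theorem 5.** *If $m\le1$, then $V_k=V^{\mathrm{MLE}}$. If $m=2$ and the known angles are generic, then $\sup_\theta V_k/V^{\mathrm{MLE}}=\infty$ for every $k$.*

With two reference vectors, the mean of the product of all four signs carries information about $\theta$. That information is unbounded as the four vectors approach linear dependence. The likelihood can use it, but by Theorem 2 no control variate relates it to $\theta$. The proof is in Appendix B.6.

## 7 CONCLUSION, LIMITATIONS, AND FUTURE WORK

The equivalence between the MLE and the CVE does not extend to nonlinear known parameters, even up to a constant factor. For quantized Gaussian projections, we have found exactly what control variates can achieve.

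**Limitations:** Our bounds concern exactly known means, as in the definition of a control variate. They do not restrict estimators with a small nonzero bias, such as the MLE. The estimator sees the codes and the known parameters, but not the projection matrix. Continuous dithering is not covered. Neither are schemes that leave one vector unquantized, where unbiased inner product estimates do exist (Zandieh et al., 2025).

**Choosing An Estimator:** Requiring an unbiased angle estimate gives up nearly all the value of additional bits for similar vectors. A CVE that trails the MLE on such sketches need not be badly implemented.

**Future Work (Approximate Control Variates):** It would be useful to know the smallest bias, as a function of $k$, that is compatible with the variance of the MLE. We also do not know the best constant in Theorem 4(a).

# Supplementary Materials

## A THE MODEL WITH TWO BITS

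Let $D=2$ and $\mathcal A=\{-t,0,t\}$. There are four free indices, with thresholds $(0,0)$, $(0,t)$, $(t,t)$ and $(t,-t)$. The derivatives of their means in $\rho$ are $2/(\pi\sqrt{1-\rho^2})$ times, respectively,
$$
1,\qquad e^{-t^2/(2(1-\rho^2))},\qquad e^{-t^2/(1+\rho)},\qquad e^{-t^2/(1-\rho)} .
$$
The model is a curve in $\mathbb R^4$, and Theorem 2 says that no nonzero polynomial vanishes on it. The MLE has one parameter to estimate. An unbiased estimator must remain unbiased in the whole four-parameter multinomial model, so it pays for three nuisance parameters.

At $\theta=\pi/2$ and $t\approx0.98$, Li et al. (2016) show that the second bit reduces the asymptotic variance of the MLE by a factor of about $1.92$. By Theorem 4(a), it gives an unbiased estimator no reduction at all.

## B PROOFS

### B.1 PRELIMINARY LEMMAS

We work with germs of meromorphic functions of $\rho$ at a point $\rho_0$. A nonzero germ $h$ is *hyperexponential* if $h'/h\in\mathbb C(\rho)$. Two such germs are *similar* if their ratio is rational. We call $h$ *exact* if it has a primitive in $\mathbb C(\rho)h$.

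The next lemma adapts the argument of Deneufchâtel et al. (2011, Theorem 1).

**Lemma 1.** *Let $\omega_1,\dots,\omega_N$ be hyperexponential, holomorphic at $\rho_0$ and pairwise dissimilar, and suppose none is exact. For words $w$ in the letters $1,\dots,N$, define $I_\emptyset=1$ and $I_{iw}=\int_{\rho_0}^\rho\omega_iI_w$. Then the $I_w$ with $w$ nonempty and strictly increasing are algebraically independent over $\mathbb C(\rho)$.*

*Proof.* Let $\mathcal H$ be the ring of finite sums of hyperexponential germs. After collecting terms, each element is a sum of pairwise dissimilar terms. Given such a sum with $n\ge2$ terms, divide by the first term and differentiate. The result is a sum of exactly $n-1$ dissimilar terms, because only the first term became constant. Repeating this and dividing once more produces $1$. We draw two conclusions:

- A nonempty sum of dissimilar terms is nonzero.
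- A nonzero ideal of $\mathcal H$ that is closed under differentiation contains $1$.

We claim that the $I_w$, over all words, are linearly independent over $\mathcal H$. Differentiating a relation $\sum_wh_wI_w=0$ gives a relation with coefficients
$$
h_w'+\sum_i\omega_ih_{iw}. \tag{1}
$$
Order words by length and then lexicographically. Suppose a nontrivial relation exists, and let $w_0$ be the least word that is the largest word of such a relation. The coefficients of $w_0$ in relations supported on words $\le w_0$ form a nonzero ideal, which by (1) is closed under differentiation. So some such relation has $h_{w_0}=1$, and in particular $w_0\ne\emptyset$.

The derivative of this relation is supported on words $<w_0$, so every expression (1) vanishes. Hence $h_w$ is constant whenever $w$ has the same length as $w_0$. Write $w_0=jw$. Then $h_w'=-\sum_ih_{iw}\omega_i$, where the $h_{iw}$ are constants and $h_{jw}=1$. Comparing the terms similar to $\omega_j$ shows that $\omega_j$ is exact. This contradiction proves the claim.

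The product $I_wI_{w'}$ is the sum of the iterated integrals over all shuffles of $w$ and $w'$ (Ree, 1958). By the claim, $w\mapsto I_w$ therefore embeds the shuffle algebra over $\mathbb C(\rho)$ into the field of germs. Over a field of characteristic zero, the shuffle algebra is the polynomial algebra on the Lyndon words, the nonempty words that are lexicographically smaller than all their nonempty proper suffixes (Radford, 1979). Strictly increasing words are Lyndon words. ∎

Now let $\rho=\Sigma_{12}$. Fix all other entries so that the interval $J=\{\rho:\Sigma\succ0\}$ is nonempty. Let $\mathcal U$ be the family of subsets of $\{1,\dots,D\}$ containing both $1$ and $2$. Write $\Delta_U=\det\Sigma_U$, with $\Delta_\emptyset=1$.

For $U\in\mathcal U$, the polynomial $\Delta_U$ is quadratic in $\rho$, has negative leading coefficient, and is positive on $J$. It thus has two simple real roots. At each root, the adjugate of $\Sigma_U$ is a nonzero multiple of $zz^T$, where $z$ spans the kernel.

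**Lemma 2.** *For almost every choice of the other off-diagonal entries, the following hold.*

- **(G1)** *No two of the polynomials $\Delta_U$, $U\in\mathcal U$, share a root.*
- **(G2)** *Let $U\in\mathcal U$ with $|U|\ge3$, let $z$ span the kernel at a root of $\Delta_U$, and let $a,\tilde a\in\mathcal A^U$. Then $z^T(a\pm\tilde a)\ne0$ whenever $a\pm\tilde a\ne0$.*

*Proof.* Write $U=\{1,2\}\cup W$ with $1,2\notin W$. For $i=1,2$, let $q_i^TX_U$ be the residual of $X_i$ after regression on $X_W$, and let $\sigma_i^2$ be its variance. Put $\gamma=\Sigma_{1W}\Sigma_W^{-1}\Sigma_{W2}$. Then
$$
\Delta_U=\Delta_W\left(\sigma_1^2\sigma_2^2-(\rho-\gamma)^2\right).
$$
The roots are $\gamma\pm\sigma_1\sigma_2$, with kernel vectors $q_1/\sigma_1\mp q_2/\sigma_2$. These are real analytic on the convex open set of admissible entries. It suffices to show that none of the finitely many forbidden equalities holds identically.

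Fix $j\ge3$ and set all the other off-diagonal entries to zero, except $\Sigma_{1j}=t\in(-1,1)$. The roots are $\pm\sqrt{1-t^2}$ if $j\in W$, and $\pm1$ otherwise. Taking $j$ in exactly one of two given sets handles (G1).

For $j\in W$, the kernel vectors are $(e_1-te_j)/\sqrt{1-t^2}\mp e_2$. Fix either sign. A vector orthogonal to this kernel vector for all $t$ has zero entries in positions $1$, $2$ and $j$. Letting $j$ range over $W$ handles (G2). ∎

### B.2 THE DIFFERENTIAL EQUATIONS

Assume (G1) and (G2), and fix $\rho_0\in J$. For indices $v=(U,a_U)$ and $u=(S,a)$, write $v\le u$ if $U\subseteq S$ and the thresholds agree on $U$. In that case define
$$
G_{v,u}(\rho)=\mathbb E\Big[\prod_{j\in S\setminus U}\operatorname{sgn}(X_j-a_j)\ \Big|\ X_U=a_U\Big].
$$
Thus $G_{\emptyset,u}=\mu_u$ and $G_{u,u}=1$.

Given $X_U=a_U$, let $\sigma_j$ be the standard deviation of $X_j$, let $\beta_j$ be the standardized value of $a_j$, and let $r_{jl}$ be the correlation of $X_j$ and $X_l$. The function $G_{v,u}$ depends on $\rho$ only through the $\beta_j$ and $r_{jl}$.

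A *step* $v\to v^+$ extends $v$ by one coordinate $j$ (a single step) or two coordinates $j,l$ (a double step). We write $U^+$ for the enlarged set. The *weight* of the step is
$$
\omega_{v,v^+}=
\begin{cases}
-2\,\phi(\beta_j)\,\beta_j' & \text{for a single step},\\
4\,\phi_2(\beta_j,\beta_l;r_{jl})\,r_{jl}' & \text{for a double step},
\end{cases} \tag{2}
$$
where $\phi$ and $\phi_2$ are the standard univariate and bivariate Normal densities.

The derivative of a Normal density in the correlation $r_{jl}$ equals its mixed derivative in $x_j$ and $x_l$ (Plackett, 1954). The chain rule and integration by parts, with $\operatorname{sgn}'=2\delta_0$, give
$$
G_{v,u}'=\sum_{v\to v^+\le u}\omega_{v,v^+}\,G_{v^+,u}. \tag{3}
$$
From the empty index, only steps to $U^+=\{1,2\}$ have nonzero weight. From now on we consider only these steps and steps with $U\in\mathcal U$.

Let $Q_v=a_U^T\Sigma_U^{-1}a_U$, which is rational in $\rho$, and put $Q_\emptyset=0$. The density of $X_U$ at $a_U$ is $f_v=(2\pi)^{-|U|/2}\Delta_U^{-1/2}e^{-Q_v/2}$. The ratio $f_{v^+}/f_v$ equals $\phi(\beta_j)/\sigma_j$ for a single step and $\phi_2(\beta_j,\beta_l;r_{jl})/(\sigma_j\sigma_l)$ for a double step. Conditional means and covariances are rational in $\rho$, so $\sigma_j\beta_j'$ and $\sigma_j\sigma_lr_{jl}'$ are rational too. Therefore
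$$
\omega_{v,v^+}\in\mathbb C(\rho)\,\sqrt{\Delta_U/\Delta_{U^+}}\;e^{-(Q_{v^+}-Q_v)/2}. \tag{4}
$$
In particular, every nonzero weight is hyperexponential. By (2), it is holomorphic at $\rho_0$.

**Lemma 3.**

*(i) Every double step has nonzero weight. So does every single step for which the thresholds of $v^+$ are not all zero.*

*(ii) No nonzero weight is exact.*

*(iii) If two nonzero weights are similar, then their steps have the same sets $U$ and $U^+$, their endpoints are equivalent indices, and the weights agree up to sign.*

*Proof.* At a root of $\Delta_{U^+}$, the function $Q_v$ is regular by (G1). The residue of $Q_{v^+}$ there is a fixed nonzero multiple of $(z^Ta)^2$, where $a$ is the threshold vector of $v^+$.

**Single steps.** We have $\beta_j^2=Q_{v^+}-Q_v$. If $a\ne0$, then (G2) with $\tilde a=a$ gives $z^Ta\ne0$. So $\beta_j^2$ has a pole, $\beta_j$ is nonconstant, and the weight is nonzero.

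Suppose a nonzero single-step weight is exact. Its primitives are $-2(\Phi(\beta_j)-c)$, where $\Phi'=\phi$ and $c\in\mathbb C$. So for some $c$, the entire function $g=(\Phi-c)/\phi$ has $g(\beta_j(\rho))$ algebraic in $\rho$. Since $\beta_j$ is algebraic and nonconstant, $g$ is algebraic, and an entire algebraic function is a polynomial. But $g'(x)=1+xg(x)$ has no polynomial solution.

**Double steps.** Write $r=r_{jl}$ and $\omega=\omega_{v,v^+}$. Then
$$
1-r^2=\frac{\Delta_U\Delta_{U^+}}{\Delta_{U\cup\{j\}}\Delta_{U\cup\{l\}}},\qquad
\omega^2=\frac{e^{-(Q_{v^+}-Q_v)}}{\pi^2}\cdot\frac{((r^2)')^2}{r^2(1-r^2)} .
$$
First let $U\in\mathcal U$, and let $\rho_1$ be a root of $\Delta_{U\cup\{j\}}$. By (G1), $r^2$ has a simple pole at $\rho_1$, while $Q_v$ and $Q_{v^+}$ are regular there. The last fraction therefore has a pole of order exactly two. So $\omega\ne0$, and
$$
\omega'/\omega=-(\rho-\rho_1)^{-1}+O(1).
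$$
Exactness would give a rational $R$ with $R'+R\,\omega'/\omega=1$. If $R$ has order $n\ne1$ at $\rho_1$, the left side has order $n-1\ne0$. If $n=1$, the left side vanishes at $\rho_1$. Both cases are impossible.

If $U=\emptyset$, then $r=\rho$, so $\omega\neq0$ and $\omega'/\omega=-1/\rho+O(\rho^{-2})$ at infinity. The same comparison applies there. If $R\sim c\rho^n$ with $n\ne1$, the left side is asymptotic to $c(n-1)\rho^{n-1}$. If $n=1$, it tends to zero. This proves (i) and (ii).

**Similar weights.** By (4) and (G1), the residue of $\omega'/\omega$ lies in $\frac12+\mathbb Z$ exactly at the roots of $\Delta_U$ and $\Delta_{U^+}$. Multiplying $\omega$ by a rational function changes these residues by integers. So similar weights have the same $U$ and $U^+$.

The exponential of a nonconstant rational function is not rational, so the exponents in (4) of two similar weights differ by a constant. Let $a$ and $\tilde a$ be the threshold vectors of their endpoints. Comparing residues gives $(z^Ta)^2=(z^T\tilde a)^2$ at both roots of $\Delta_{U^+}$.

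If $|U^+|\ge3$, then (G2) gives $\tilde a=\pm a$. If $U^+=\{1,2\}$, the kernel vectors are $(1,\pm1)$, so $\tilde a$ is $\pm(a_1,a_2)$ or $\pm(a_2,a_1)$. In each case the endpoints are equivalent, and (2) shows that the weights agree up to sign. ∎

### B.3 PROOF OF THEOREM 2

**One inner product.** Assume (G1) and (G2). We first show that the free $\mu_{(S,a)}$ with $S\in\mathcal U$ are algebraically independent over $\mathbb C(\rho)$.

Choose one nonzero weight from each similarity class. Number these weights $\omega_1,\dots,\omega_N$ so that $|U^+|$ is nondecreasing. By Lemma 3, they satisfy the hypotheses of Lemma 1. A path of steps with nonzero weights spells a strictly increasing word, and integrating (3) repeatedly gives
$$
\mu_u=\mu_u(\rho_0)+\sum_{\emptyset\to v_1\to\cdots\to v_n\le u}\pm\,G_{v_n,u}(\rho_0)\,I_{w(v_1,\dots,v_n)} . \tag{5}
$$
The sum runs over such paths with $n\ge1$. Thus each $\mu_u$ is an affine form, with constant coefficients, in algebraically independent quantities. It suffices to show that the linear parts of these forms are linearly independent.

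For a free $u=(S,a)$ with $S\in\mathcal U$, choose a path from $\emptyset$ to $u$ as follows. Begin with the step to $\{1,2\}$, continue by double steps, and end with one single step if $|S|$ is odd. In the odd case $a\ne0$, because $u$ is free. All weights on this path are nonzero by Lemma 3(i). Let $w_u$ be its word.

By Lemma 3(iii), a word determines the sets visited by its path, and determines the endpoint up to equivalence. So $I_{w_u}$ occurs exactly once in the expansion (5) of $\mu_u$, with coefficient $\pm1$. It can occur in the expansion for another free index only if that index has a set strictly containing $S$.

Now take a nontrivial combination $\sum_uc_u\mu_u$, and choose $u$ with $c_u\ne0$ and $|S|$ maximal. The coefficient of $I_{w_u}$ in the combination is $\pm c_u\ne0$, as required.

**Several inner products.** By Lemma 2 and Fubini's theorem, generic $\nu_{\mathrm K}$ has the following property. For each unknown pair in the role of $\{1,2\}$, conditions (G1) and (G2) hold for almost every value of the other unknown entries.

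Suppose a nonzero polynomial $P$ in $\nu_{\mathrm E}$ and the free $\mu_u$ vanishes on $\mathcal M$. Choose $P$ to involve as few of the $\mu_u$ as possible. It involves at least one, since $\mathcal M$ is open. The set of that index contains an unknown pair, which we relabel as $\{1,2\}$.

Expand $P$ in $\rho=\Sigma_{12}$ and the $\mu_{(S,a)}$ with $S\in\mathcal U$. The coefficients are polynomials in the remaining variables, none of which depends on $\rho$. By the first part, each coefficient vanishes almost everywhere on $\mathcal M$, and hence everywhere by continuity. One of them is a nonzero polynomial involving fewer of the $\mu_u$, which is a contradiction. ∎

### B.4 PROOFS OF THEOREM 3 AND COROLLARY 2

*Proof of Theorem 3.* Let $T$ be unbiased on $\mathcal M$. Under an arbitrary multinomial law with mean parameter $\vec m$, its expectation is a polynomial $P(\vec m)$ of degree at most $k$.

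Let $\mathcal L$ be the affine space of $\vec m$ on which the statistics (C1)–(C3) have mean zero. On $\mathcal L$, the function $P(\vec m)-\alpha_0-\vec\alpha^T\vec m$ is a polynomial in the free coordinates. It vanishes on the model, so by Theorem 2 it vanishes on all of $\mathcal L$.

Hence $\vec c=\nabla P(\vec\mu)-\vec\alpha$ is normal to $\mathcal L$, which means that $\vec c^{\,T}(\vec s-\vec\mu)\in\mathcal C$. The Cramér–Rao inequality in the full multinomial family gives
$$
k\operatorname{Var}(T)\ \ge\ \nabla P^T\operatorname{Cov}(\vec s)\,\nabla P
=\operatorname{Var}\left(\vec\alpha^T\vec s+\vec c^{\,T}(\vec s-\vec\mu)\right)\ \ge\ V^{\mathrm{CVE}} .
$$
The linear CVE attains this bound. ∎

*Proof of Corollary 2.* A Pfaffian chain of length $n$ and degree $d$ on an interval is a list of analytic functions $g_1,\dots,g_n$ in which each $g_i'$ is a polynomial of degree at most $d$ in $\rho,g_1,\dots,g_i$. By Khovanskii (1991), a polynomial of degree at most $k$ in $\rho,g_1,\dots,g_n$ either vanishes identically on the interval or has at most $C(n,d)k^{n+1}$ zeros there.

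Consider the indices $v$ with $U=\emptyset$ or $U\in\mathcal U$. List the functions $\Delta_U^{-1/2}$, then the $e^{\pm Q_v/2}$, and then the $G_{v,u}$ in decreasing order of $|U|$. Equations (2)–(4) do not use genericity, and all denominators in them are products of the $\Delta_U$. The list is therefore a Pfaffian chain on $J$, with length and degree bounded in terms of $D$ and $L$. The bias of the estimator is a polynomial of degree at most $k$ in $\rho$ and this chain. ∎

### B.5 PROOF OF THEOREM 4

By Theorem 3, $V_k=V^{\mathrm{CVE}}$. Let $h=\operatorname{sgn}X_1\operatorname{sgn}X_2$. Then
$$
V_k=\frac{\pi^2}4\min_{Z\in\mathcal C}\operatorname{Var}(h-Z),\qquad \frac{\pi^2}4\operatorname{Var}(h)=\theta(\pi-\theta).
$$

**Part (a).** Taking $Z=0$ gives the upper bound. The lower bound is a projection problem with known marginals, of the type studied by Bickel et al. (1991).

Average $Z$ over the group generated by $X\mapsto-X$ and the swap of coordinates. These maps preserve $h$ and the law of $X$, so the variance of $h-Z$ does not increase. The statistics (C2) and (C3) average to zero. We may thus assume $Z=f(X_1)+f(X_2)$ with $f$ even.

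For even $f$, the covariance of $f(X_1)$ and $f(X_2)$ depends only on $|\rho|$. It is nonnegative, because for $\rho\ge0$ the two coordinates are conditionally i.i.d. given a common Gaussian factor. Writing $g=\mathbb E[h\mid X_1]$, we obtain
$$
\operatorname{Var}(h-Z)\ge\operatorname{Var}(h)-4\operatorname{Cov}(g,f(X_1))+2\operatorname{Var}(f(X_1))\ge\operatorname{Var}(h)-2\operatorname{Var}(g). \tag{6}
$$

Two copies of $X_2$ that are conditionally independent given $X_1$ have correlation $\rho^2$. Hence $\mathbb Eg^2=1-\frac2\pi\arccos(\rho^2)$, and so $\operatorname{Var}(g)=\operatorname{Var}(h)-\frac2\pi\arccos(\rho^2)$. Substituting in (6) gives
$$
V_k\ge\pi\arccos(\cos^2\theta)-\theta(\pi-\theta).
$$
At $\theta=\pi/2$, this equals the upper bound. In general,
$$
\pi\arccos(\cos^2\theta)=2\pi\arcsin\frac{\sin\theta}{\sqrt2}\ge\sqrt2\,\pi\sin\theta\ge\sqrt2\,\theta(\pi-\theta).
$$
The last step follows by integrating $\cos\theta\ge1-2\theta/\pi$ on $[0,\pi/2]$ and using symmetry about $\pi/2$.

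**Part (b).** Write $X_{1,2}=\cos(\theta/2)\,\zeta\pm\sin(\theta/2)\,\xi$, where $\zeta$ and $\xi$ are independent standard Normal variables. The unquantized score for $\theta$ is
$$
\ell=\tfrac12\left[\cot(\theta/2)(\xi^2-1)-\tan(\theta/2)(\zeta^2-1)\right], \tag{7}
$$
and $\mathbb E\ell^2=(1+\cos^2\theta)/\sin^2\theta$. The quantized information about $\theta$ is $\mathcal I=\mathbb E\left(\mathbb E[\ell\mid\text{cell}]^2\right)=1/V^{\mathrm{MLE}}$. It tends to $\mathbb E\ell^2$ by martingale convergence.

**Part (c), lower bound.** When $\mathcal A=-\mathcal A$, the function $f$ in part (a) depends only on the code. So (6) holds with $g$ replaced by $\mathbb E[h\mid\text{code of }X_1]$. This equals $1-O(\theta)$, since $\mathbb P(h=-1)=\theta/\pi$ and each code has a fixed positive probability. Thus $V_k=\pi\theta+O(\theta^2)$.

Plackett's identity gives
$$
\frac{\partial}{\partial\theta}\mathbb P(X_1\le t,\,X_2\le t')=-\frac1{2\pi}\exp\left(-\frac{(t-t')^2}{8\sin^2(\theta/2)}-\frac{(t+t')^2}{8\cos^2(\theta/2)}\right).
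$$
As $\theta\to0$, this tends to $-e^{-t^2/2}/(2\pi)$ if $t=t'$, and to zero otherwise.

For each $t\in\mathcal A$, two off-diagonal cells have a corner at $(t,t)$, and their other corners are off the diagonal. The probability $p$ of either cell therefore satisfies $p\to0$ and $p'\to e^{-t^2/2}/(2\pi)$. Summing $(p')^2/p$ over these $2L$ cells gives
$$
\mathcal I\ge\frac{1-o(1)}{\pi\theta}\sum_{t\in\mathcal A}e^{-t^2/2}.
$$
Multiplying by $V_k$ proves the lower bound.

**Part (c), upper bound.** Replacing $X_2$ by $-X_2$ lets us assume $\theta\le\pi/2$. By (7),
$$
\mathcal I\le\tfrac12\cot^2(\theta/2)\,K+1,\qquad K=\sum_{\text{cells}}\frac{\left(\mathbb E[(\xi^2-1)\mathbf 1_{\text{cell}}]\right)^2}{\mathbb P(\text{cell})}.
$$
Let $B$ be the event that the two codes differ. Then a threshold lies between $X_1$ and $X_2$, so $\mathbb P(B\mid\xi)\le L\sqrt{2/\pi}\,\tan(\theta/2)\,|\xi|$. By Cauchy–Schwarz, the off-diagonal cells contribute at most $\mathbb E[(\xi^2-1)^2\mathbf 1_B]$ to $K$.

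Given $\zeta$, a diagonal cell confines $\xi$ to a symmetric interval. Hence $0\le\mathbb E[(1-\xi^2)\mathbf 1_{\text{cell}}]\le\mathbb P(\text{cell})$. The diagonal cells therefore contribute at most $\mathbb E[(1-\xi^2)\mathbf 1_{B^c}]=\mathbb E[(\xi^2-1)\mathbf 1_B]$.

Adding the two contributions and using $\mathbb E|\xi|^5=8\sqrt{2/\pi}$ gives
$$
K\le\mathbb E[\xi^4\mathbf 1_B]\le\frac{16L}\pi\tan(\theta/2).
$$
It follows that $\mathcal I\le16L/(\pi\theta)+1$. Finally, $V_k\,\mathcal I\le\theta(\pi-\theta)\,\mathcal I\le16L+\pi^2/4$. ∎

### B.6 PROOF OF THEOREM 5

If $m\le1$, the only free index is $(\{1,2\},(0,0))$. The model is then an interval in the line defined by (C1)–(C3). Kang et al. (2026) show that, in a regular minimal exponential family whose known parameters are linear in $\vec\mu$, the optimal linear CVE has the asymptotic variance of the MLE. Hence $V^{\mathrm{MLE}}=V_k=V^{\mathrm{CVE}}$.

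Let $m=2$ and assume (G1). Condition (G2) is vacuous for $\mathcal A=\{0\}$, so $V_k=V^{\mathrm{CVE}}$. Let $\rho^*$ be the upper endpoint of $J$, which is a simple root of $\det\Sigma$, and put $\delta=\rho^*-\rho$.

By (G1), $|\rho^*|<1$ and every proper principal minor is nonzero at $\rho^*$. The kernel vector $z$ therefore has no zero entry. Let $\varepsilon^*=\operatorname{sgn}z$, and let $p_\varepsilon$ be the probability of the sign pattern $\varepsilon\in\{\pm1\}^4$.

As $\delta\to0$, the law of $X$ tends to a nondegenerate Gaussian on $z^\perp$. This hyperplane meets every open orthant except those of $\pm\varepsilon^*$. So $p_{\pm\varepsilon^*}\to0$, and all other $p_\varepsilon$ have positive limits.

**The CVE variance stays bounded below.** The space $\mathcal C$ is spanned by the odd monomials in $\varepsilon$ and the centered products $\varepsilon_i\varepsilon_j$ with $\{i,j\}\ne\{1,2\}$. Define
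$$
\psi(\varepsilon)=\varepsilon_1\varepsilon_2\,(1-\varepsilon_3^*\varepsilon_4^*\,\varepsilon_3\varepsilon_4).
$$
By orthogonality of monomials on $\{\pm1\}^4$, every $Z\in\mathcal C$ satisfies
$$
\sum_\varepsilon\psi(\varepsilon)\left(\tfrac\pi2(1-\varepsilon_1\varepsilon_2)+Z(\varepsilon)-\theta\right)=-8\pi .
$$
Cauchy–Schwarz gives $V^{\mathrm{CVE}}\ge64\pi^2\big/\sum_\varepsilon\big(\psi(\varepsilon)^2/p_\varepsilon\big)$. Since $\psi(\pm\varepsilon^*)=0$, this bound stays away from zero as $\delta\to0$.

**The information is unbounded.** We have $\det\Sigma=\Theta(\delta)$ and $\|\Sigma^{-1}\|=O(1/\delta)$. On the box $\{x:0<\varepsilon_i^*x_i<\sqrt\delta\text{ for all }i\}$, which has volume $\delta^2$, the density of $X$ is therefore at least $c\,\delta^{-1/2}$ for some $c>0$. Hence $p_{\varepsilon^*}\ge c\,\delta^{3/2}$.

On the other hand, $\mathcal I\ge4\left(\partial_\theta\sqrt{p_{\varepsilon^*}}\right)^2$. If $\mathcal I$ were bounded near the endpoint, then $\sqrt{p_{\varepsilon^*}}$ would be Lipschitz there, giving $p_{\varepsilon^*}=O(\delta^2)$. This is a contradiction. So $\liminf_{\delta\to0}V^{\mathrm{MLE}}=0$, and the ratio $V_k/V^{\mathrm{MLE}}$ is unbounded. ∎
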